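\documentclass{siamltex}

\usepackage{float}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithmic}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\E}{\mathfrak{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Block Gauss-Radau error bounds with a node inside the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gauss-Radau upper bound for the error of the block conjugate gradient
(BCG) algorithm uses a node $\mu$ below the smallest eigenvalue $\lambda_1$
of $A$. We ask what the same rule gives when $\mu$ is inside the spectrum.
We assume exact arithmetic, block residuals of full rank, and nodes that are
not Ritz or harmonic Ritz values. We show that the Gauss-Radau recurrence
counts the harmonic Ritz values below $\mu$. If $\mu\le\lambda_{p+1}$, it
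gives upper bounds for the $A$-norms of all the errors as soon as this count
reaches $p$, with no information on $\lambda_1$. This is optimal: given only
the iterations performed and $\mu\le\lambda_{p+1}$, no finite bound exists
earlier and no smaller bound exists afterwards. Once the $p$ smallest Ritz
pairs are accurate enough, the bound for the squared norms is smaller than
that from a node $\mu_0<\lambda_1$ by a factor of almost $\mu/\mu_0$ or more.
We also determine all the error matrices that are compatible with a list of
lower bounds on eigenvalues. Finally, when two nodes have passed their
counting tests, the enclosure they define contracts at every iteration at
the Chebyshev rate of the interval between them.
\end{abstract}

\section{Introduction}

Let $A$ be a real symmetric positive definite matrix of order $n$ with
eigenvalues $\lambda_1\le\dots\le\lambda_n$. The block conjugate gradient
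(BCG) algorithm of D.P.~O'Leary \cite{ol1980} computes approximations $X_k$
to the solution of
\[
AX=B,
\]
where $B$ has $m$ columns. The squared $A$-norms of the $m$ errors are the
diagonal entries of the error matrix
\[
\E_k=(X-X_k)^TA(X-X_k).
\]
G.~Meurant and P.~Tich\'y \cite{mt2025} obtained from a block Gauss-Radau
rule a cheaply computable matrix $\Theta_k^{(\mu)}$ that bounds $\E_k$ from
above when $0<\mu<\lambda_1$. The node is also placed below the spectrum in
the block bounds of J.~Zimmerling, V.~Druskin, and V.~Simoncini \cite{zds},
and at or below $\lambda_1$ in the upper bounds for $m=1$
\cite{gm2010,lsj,mt2024}.

One of the main reasons to use BCG is that its convergence soon stops
depending on a few small eigenvalues. The bound, on the contrary, puts a node
of multiplicity $m$ below all of them at every iteration. For $m=1$ it is
known to lose accuracy when the smallest Ritz value gets closer to
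$\lambda_1$ than $\mu$ is, and the remedy proposed in \cite{mt2023} is to
improve the bound at earlier iterations. Can the node be moved past the small
eigenvalues instead? In this paper we show that it can, and we determine
exactly when. The proof in \cite{mt2025} rests on the positive definiteness
of certain matrices $B_k^{(\mu)}$ of order $m$. For an interior node these
matrices can have negative eigenvalues. If $\mu\le\lambda_{p+1}$, there are at
most $p$ of them during the whole run, and the bound is valid as soon as $p$
have been seen. All our results are for exact arithmetic, with the rank and
admissibility assumptions of section~\ref{s-bcg}.

Some of the ideas have a long history. A lower bound on a higher eigenvalue
is the input of the Temple and Lehmann eigenvalue bounds, whose connection
with harmonic Ritz values and bordered matrices is described in
\cite{be1998,ppv1995}. In scattering theory, L.~Rosenberg, L.~Spruch, and
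T.F.~O'Malley \cite{rso1960} used the principle that an indefinite
variational approximation becomes one-sided when the trial space accounts for
all the negative directions. We have not found these ideas applied to
Gauss-Radau error bounds, even for $m=1$.

\smallskip

Section~\ref{s-bcg} collects what we need about BCG. In section~\ref{s-count}
we show that the Gauss-Radau recurrence counts harmonic Ritz values. The upper
bound is proved in section~\ref{s-bound}, and its optimality in
section~\ref{s-opt}. It is compared with the standard bound in
section~\ref{s-comp}. Section~\ref{s-rate} deals with its rate of convergence
and with the superlinear convergence of BCG. An example is worked out in
section~\ref{s-ex}.

\smallskip

Our notation follows \cite{mt2025}. For symmetric matrices, $G\preceq H$
(resp.~$G\prec H$) means that $H-G$ is positive semidefinite (resp.~definite),
and $\nu(G)$ is the number of negative eigenvalues of $G$. Eigenvalues are
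counted with their multiplicities.

\section{The block Lanczos and BCG algorithms}
\label{s-bcg}

Starting from $P_0=R_0=B-AX_0$, BCG computes
\begin{equation}\label{e-bcg}
\begin{aligned}
\Upsilon_{k-1}&=(P_{k-1}^TAP_{k-1})^{-1}R_{k-1}^TR_{k-1},\\
X_k&=X_{k-1}+P_{k-1}\Upsilon_{k-1},\qquad
R_k=R_{k-1}-AP_{k-1}\Upsilon_{k-1},\\
P_k&=R_k+P_{k-1}(R_{k-1}^TR_{k-1})^{-1}R_k^TR_k .
\end{aligned}
\end{equation}
\emph{Whenever a statement involves iteration $k$, we assume that
$R_0,\dots,R_k$ have full column rank.} In particular,
$\E_k=R_k^TA^{-1}R_k\succ0$.

The following facts are taken from \cite[sections 2--5]{mt2025}. The block
Lanczos algorithm started from $R_0=V_1\Phi_0$ builds an orthonormal basis
$\V_k=(V_1,\dots,V_k)$ of the space $\mathcal K_k$ spanned by the columns of
$R_0,AR_0,\dots,A^{k-1}R_0$, and
\[
A\V_k=\V_kT_k+V_{k+1}\Gamma_kE_k^T .
\]
Here $E_k$ is the last block column of $I_{km}$, and $T_k\succ0$ is block
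tridiagonal with diagonal blocks $\Omega_j$ and subdiagonal blocks $\Gamma_j$.
Its block pivots
\[
\Delta_1=\Omega_1,\qquad
\Delta_{j+1}=\Omega_{j+1}-\Gamma_j\Delta_j^{-1}\Gamma_j^T
\]
are positive definite, and $\Delta_k^{-1}=E_k^TT_k^{-1}E_k$. The columns of
$X_k-X_0$ are the $A$-orthogonal projections of those of $X-X_0$ on
$\mathcal K_k$. Moreover,
\begin{equation}\label{e-phi}
R_k=(-1)^kV_{k+1}\Phi_k,\qquad \Phi_k=\Gamma_k\Delta_k^{-1}\Phi_{k-1},
\end{equation}
with $\Phi_k$ nonsingular, and the Gauss lower bound $\Theta_k$ satisfies
\begin{equation}\label{e-gauss}
\E_k=\Theta_k+\E_{k+1},\qquad
\Theta_k=R_k^TR_k\Upsilon_k=\Phi_k^T\Delta_{k+1}^{-1}\Phi_k .
\end{equation}
The Gauss-Radau rule of \cite[section 7]{mt2025} replaces the pivot
$\Delta_{k+1}$ by
\begin{equation}\label{e-delta}
\Delta_{k+1}^{(\mu)}=\mu I_m+
\Gamma_kE_k^T\left[(T_k-\mu I)^{-1}-T_k^{-1}\right]E_k\Gamma_k^T,
\qquad \Delta_1^{(\mu)}=\mu I_m .
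\end{equation}
The corresponding matrices are
\[
\Theta_k^{(\mu)}=\Phi_k^T[\Delta_{k+1}^{(\mu)}]^{-1}\Phi_k,\qquad
B_k^{(\mu)}=(\Theta_{k-1}^{(\mu)}-\Theta_{k-1})-\Theta_k^{(\mu)} .
\]

The Ritz values $\theta_1^{(k)}\le\dots\le\theta_{km}^{(k)}$ are the
eigenvalues of $T_k$. The harmonic Ritz values
$\eta_1^{(k)}\le\dots\le\eta_{km}^{(k)}$ are those of
$T_k^{-1}\V_k^TA^2\V_k$. They are positive, and we set $\eta_0^{(k)}=0$. We
denote by
\[
a(\mu)=\nu(A-\mu I),\quad t_k(\mu)=\nu(T_k-\mu I),\quad
h_k(\mu)=\nu\big(\V_k^TA(A-\mu I)\V_k\big)
\]
the numbers of eigenvalues, Ritz values, and harmonic Ritz values that are
smaller than $\mu$, with $t_0=h_0=0$. The argument $\mu$ is omitted when it is
clear. Note that $\mu\le\lambda_{p+1}$ is equivalent to $a(\mu)\le p$.

A node $\mu>0$ is \emph{admissible} if it is neither a Ritz value nor a
harmonic Ritz value at any iteration up to the last one under consideration.
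This excludes finitely many numbers. \emph{All nodes are assumed to be
admissible.}

\section{How to count harmonic Ritz values}
\label{s-count}

We will often use Haynsworth's formula \cite{ha1968}: the inertia of a
symmetric matrix is the sum of the inertias of a nonsingular principal block
and of its Schur complement. We start with an algebraic lemma.

\begin{lemma}\label{l-inertia}
If $G$ and $H$ are symmetric nonsingular matrices of the same order, then
\[
\nu(G)+\nu(H-G)=\nu(H)+\nu(G^{-1}-H^{-1}).
\]
\end{lemma}

\begin{proof}
Apply Haynsworth's formula to
$\left(\begin{smallmatrix}H&I\\ I&G^{-1}\end{smallmatrix}\right)$, once with
each diagonal block.
\end{proof}

\smallskip

The next lemma relates the modified pivot to the harmonic Ritz values. The
bordered matrix in its proof is a known device; see \cite{be1998,ppv1995}.

\begin{lemma}\label{l-pivot}
The matrix $\Delta_{k+1}^{(\mu)}$ is nonsingular, and
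\begin{equation}\label{e-nupivot}
\nu(\Theta_k^{(\mu)})=\nu(\Delta_{k+1}^{(\mu)})=t_k(\mu)-h_k(\mu).
\end{equation}
Moreover, with $p=h_k(\mu)$,
\begin{equation}\label{e-pivotbound}
[\Delta_{k+1}^{(\mu)}]^{-1}\preceq(\mu-\eta_p^{(k)})^{-1}I_m .
\end{equation}
\end{lemma}

\begin{proof}
The case $k=0$ is obvious. For $k\ge1$ let
\[
M=\begin{pmatrix}T_k\\ \Gamma_kE_k^T\end{pmatrix},\qquad
N=MT_k^{-1}M^T=
\begin{pmatrix}T_k&E_k\Gamma_k^T\\
\Gamma_kE_k^T&\Gamma_k\Delta_k^{-1}\Gamma_k^T\end{pmatrix}.
\]
Since $M^TM=\V_k^TA^2\V_k$, the eigenvalues of $N$ are the harmonic Ritz
values and $m$ zeros. Hence $N-\mu I$ is nonsingular. By \eqref{e-delta}, the
Schur complement of $T_k-\mu I$ in $N-\mu I$ is $-\Delta_{k+1}^{(\mu)}$. This
matrix is therefore nonsingular, and
\[
m+h_k=t_k+\big(m-\nu(\Delta_{k+1}^{(\mu)})\big),
\]
which gives \eqref{e-nupivot}. Finally, $[\Delta_{k+1}^{(\mu)}]^{-1}$ is the
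last diagonal block of $(\mu I-N)^{-1}$, whose largest eigenvalue is
$(\mu-\eta_p^{(k)})^{-1}$.
\end{proof}

\smallskip

Together with Cauchy's interlacing theorem, \eqref{e-nupivot} yields
\begin{equation}\label{e-order}
h_k(\mu)\le t_k(\mu)\le a(\mu).
\end{equation}
The recurrence in the following theorem is that of \cite{mt2025}, written for
the inverses. We derive it again to check that it does not break down for an
interior node.

\begin{theorem}\label{t-count}
We have $\Theta_0^{(\mu)}=\mu^{-1}R_0^TR_0$ and, for $k\ge1$,
\begin{equation}\label{e-rec}
[\Theta_k^{(\mu)}]^{-1}=(\Theta_{k-1}^{(\mu)}-\Theta_{k-1})^{-1}
+\mu\,(R_k^TR_k)^{-1},
\end{equation}
where all the inverses exist. Moreover,
\begin{equation}\label{e-sturm}
h_k(\mu)=\sum_{j=1}^k\nu(B_j^{(\mu)}).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{e-delta}, $\overline\Delta=\Delta_k-\Delta_k^{(\mu)}$ is the Schur
complement of $T_{k-1}-\mu I$ in $T_k-\mu I$. Thus it is nonsingular,
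\[
\overline\Delta^{\,-1}=E_k^T(T_k-\mu I)^{-1}E_k,\qquad
\nu(\overline\Delta)=t_k-t_{k-1}.
\]
The matrix $\Psi=\Theta_{k-1}^{(\mu)}-\Theta_{k-1}$ can be written as
\[
\Psi=\Phi_{k-1}^T\big([\Delta_k^{(\mu)}]^{-1}-\Delta_k^{-1}\big)\Phi_{k-1}
=\Phi_{k-1}^T[\Delta_k^{(\mu)}]^{-1}\,\overline\Delta\,\Delta_k^{-1}\Phi_{k-1},
\]
so it is nonsingular too. Inserting $\Gamma_k=\Phi_k\Phi_{k-1}^{-1}\Delta_k$
in \eqref{e-delta}, we get
\begin{align*}
\Delta_{k+1}^{(\mu)}-\mu I_m
&=\Phi_k\Phi_{k-1}^{-1}\big(\Delta_k\overline\Delta^{\,-1}\Delta_k-\Delta_k\big)
\Phi_{k-1}^{-T}\Phi_k^T\\
&=\Phi_k\Phi_{k-1}^{-1}\Delta_k\overline\Delta^{\,-1}\Delta_k^{(\mu)}
\Phi_{k-1}^{-T}\Phi_k^T=\Phi_k\Psi^{-1}\Phi_k^T .
\end{align*}
Multiplication by $\Phi_k^{-1}$ on the left and $\Phi_k^{-T}$ on the right
gives \eqref{e-rec}.

Lemma~\ref{l-inertia} with $G=\Delta_k^{(\mu)}$ and $H=\Delta_k$, together
with \eqref{e-nupivot}, shows that
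\[
\nu(\Psi)=(t_{k-1}-h_{k-1})+(t_k-t_{k-1})=t_k-h_{k-1}.
\]
We use the lemma again with $G=\Theta_k^{(\mu)}$ and $H=\Psi$. By
\eqref{e-rec}, $G^{-1}-H^{-1}\succ0$, and therefore
\[
\nu(B_k^{(\mu)})=\nu(\Psi)-\nu(\Theta_k^{(\mu)})=h_k-h_{k-1}.
\]
Summation over the iterations gives \eqref{e-sturm}.
\end{proof}

\smallskip

Thus the matrices $B_j^{(\mu)}$ act as a block Sturm sequence for the harmonic
Ritz values. In particular, $h_k(\mu)$ does not decrease with $k$.

\section{The block Gauss-Radau rule with an interior node}
\label{s-bound}

Let us complete $\V_{k+1}$ to an orthonormal basis of $\mathbb R^n$, and let
$F$ consist of the first $m$ columns of $I_{n-km}$. In this basis $A$ becomes
\begin{equation}\label{e-block}
\begin{pmatrix}T_k&E_k\Gamma_k^TF^T\\
F\Gamma_kE_k^T&S_k+F\Gamma_k\Delta_k^{-1}\Gamma_k^TF^T\end{pmatrix},
\end{equation}
where $S_k\succ0$ is the Schur complement of $T_k$. For $k=0$, $S_0$ is the
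whole matrix. Note that $F^TS_kF=\Delta_{k+1}$. The first $k$ iterations
determine everything in \eqref{e-block} except $S_k$.

\begin{lemma}\label{l-schur}
Let $\Sigma_k=(F^TS_k^{-1}F)^{-1}$, and let
$D_k^{(\mu)}=\mathrm{diag}(\Delta_{k+1}^{(\mu)},\mu I)$ be of order $n-km$.
Then $\E_k=\Phi_k^T\Sigma_k^{-1}\Phi_k$, and
\begin{align}
\nu(S_k-D_k^{(\mu)})&=a(\mu)-t_k(\mu),\label{e-nuS}\\
\nu(\Theta_k^{(\mu)}-\E_k)&=t_k(\mu)-h_k(\mu)
+\nu(\Sigma_k-\Delta_{k+1}^{(\mu)}).\label{e-nuE}
\end{align}
\end{lemma}

\begin{proof}
The last diagonal block of the inverse of \eqref{e-block} is $S_k^{-1}$. The
formula for $\E_k=R_k^TA^{-1}R_k$ then follows from \eqref{e-phi}. If we
subtract $\mu I$ from \eqref{e-block}, the Schur complement of $T_k-\mu I$ is
$S_k-D_k^{(\mu)}$ by \eqref{e-delta}. This gives \eqref{e-nuS}. Relation
\eqref{e-nuE} follows from \eqref{e-nupivot} and Lemma~\ref{l-inertia} with
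$G=\Delta_{k+1}^{(\mu)}$ and $H=\Sigma_k\succ0$.
\end{proof}

\smallskip

We can now bound the number of directions in which the Gauss-Radau matrix
fails to be an upper bound.

\begin{theorem}\label{t-main}
For every admissible node $\mu$,
\begin{equation}\label{e-main}
\nu(\Theta_k^{(\mu)}-\E_k)\le a(\mu)-h_k(\mu).
\end{equation}
\end{theorem}

\begin{proof}
Let $Y=S_k^{-1}F\Sigma_k$. Then $Y^TS_kY=\Sigma_k$ and $F^TY=I_m$. Since the
first block of $Y$ is $I_m$ and $\mu>0$, we have
$Y^TD_k^{(\mu)}Y\succeq\Delta_{k+1}^{(\mu)}$. Hence
\[
\Sigma_k-\Delta_{k+1}^{(\mu)}\succeq Y^T(S_k-D_k^{(\mu)})Y .
\]
By \eqref{e-nuS}, the right-hand side has at most $a-t_k$ negative
eigenvalues. The same is then true of the left-hand side, and \eqref{e-nuE}
gives the result.
\end{proof}

\begin{corollary}\label{c-bound}
Let $0<\mu\le\lambda_{p+1}$, and assume that
\begin{equation}\label{e-test}
\sum_{j=1}^k\nu(B_j^{(\mu)})=p .
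\end{equation}
Then \eqref{e-test} also holds at all later iterations, and for $\ell\ge k$
\begin{equation}\label{e-chain}
\E_\ell\preceq\Theta_\ell^{(\mu)}\preceq
\frac{R_\ell^TR_\ell}{\mu-\eta_p^{(\ell)}}\preceq
\frac{\lambda_n}{\mu-\eta_p^{(\ell)}}\,\E_\ell .
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{e-sturm} and \eqref{e-order}, $p=h_k\le h_\ell\le t_\ell\le a\le p$.
The first inequality in \eqref{e-chain} then follows from \eqref{e-main}, the
second from \eqref{e-pivotbound}, and the third from
$A^{-1}\succeq\lambda_n^{-1}I$.
\end{proof}

\smallskip

For $p=0$ the test \eqref{e-test} always holds, and we recover the bound of
\cite{mt2025}. For $p>0$ no lower bound on $\lambda_1$ is needed. As soon as
$\eta_p^{(\ell)}\le\mu/2$, the overestimation factor is at most
$2\lambda_n/\mu$, however small $\lambda_1$ is.

The computation is summarized in Algorithm~\ref{a-gr}. The only addition to
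the method of \cite{mt2025} is the inertia of one matrix of order $m$ per
iteration.

\begin{algorithm}[ht]
\caption{BCG with an interior Gauss-Radau node}
\label{a-gr}
\begin{algorithmic}[1]
\STATE \textbf{input} $A$, $B$, $X_0$, and $p$, $\mu$ such that
$0<\mu\le\lambda_{p+1}$
\STATE $P_0=R_0=B-AX_0$, \ $\Theta_0^{(\mu)}=\mu^{-1}R_0^TR_0$, \ $h=0$
\FOR{$k=1,2,\dots$}
\STATE compute $\Upsilon_{k-1}$, $X_k$, $R_k$, $P_k$ by \eqref{e-bcg}
\STATE $\Psi=\Theta_{k-1}^{(\mu)}-R_{k-1}^TR_{k-1}\Upsilon_{k-1}$
\STATE $\Theta_k^{(\mu)}=R_k^TR_k\,(\mu\Psi+R_k^TR_k)^{-1}\Psi$
\STATE $h=h+\nu(\Psi-\Theta_k^{(\mu)})$
\STATE \textbf{if} $h=p$, the diagonal of $\Theta_k^{(\mu)}$ bounds the squared
$A$-norms of the errors
\ENDFOR
\end{algorithmic}
\end{algorithm}

A pair $(\mu,p)$ is available whenever $v^TAv\ge\mu v^Tv$ on some subspace of
codimension $p$. That subspace need not be known. An example is a rank $p$
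modification of a matrix whose eigenvalues are at least $\mu$. In some
diffusion problems with large jumps in the coefficients, the number of small
eigenvalues of the preconditioned matrix is given by the geometry
\cite{vsm1999}.

The test can succeed only if $\lambda_p<\mu$. When the block size is at least
$p$, the Chebyshev argument used for Ritz values in \cite{sa1980} bounds the
waiting time, with a logarithmic dependence on $\lambda_1$.

\begin{proposition}\label{p-wait}
Let $1\le p\le m$, $\lambda_p<\mu\le\lambda_{p+1}$, and $\mu<\lambda_n$. Let
the columns of $U$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_p$,
and assume that the $p$th singular value $c$ of $U^TV_1$ is positive. Then
\eqref{e-test} holds at every iteration $k$ such that
\[
k>1+\frac14\sqrt{\frac{\lambda_n-\lambda_p}{\mu-\lambda_p}}\;
\ln\frac{4\lambda_n^2}{c^2\lambda_1(\mu-\lambda_p)} .
\]
\end{proposition}

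\begin{proof}
Let $g=(\mu-\lambda_p)/(\lambda_n-\lambda_p)$, and let $\chi(\lambda)$ be the
Chebyshev polynomial of degree $k-1$ evaluated at
$(\lambda_n+\mu-2\lambda)/(\lambda_n-\mu)$. Then $|\chi|\le1$ on
$[\mu,\lambda_n]$, and for $i\le p$
\[
\chi(\lambda_i)\ge\frac12\left(\frac{1+\sqrt g}{1-\sqrt g}\right)^{k-1}
\ge\frac12\,e^{2(k-1)\sqrt g}.
\]
The range of $V_1$ contains a subspace of dimension $p$ whose unit vectors $z$
satisfy $\|U^Tz\|\ge c$. For such a vector, $y=\chi(A)z$ is in $\mathcal K_k$
and
\[
y^TA(A-\mu I)y\le\lambda_n^2-
\tfrac14\,c^2\lambda_1(\mu-\lambda_p)\,e^{4(k-1)\sqrt g}<0 .
\]
Hence $h_k\ge p$, and $h_k=p$ by \eqref{e-order}.
\end{proof}

\section{Optimality of the bounds}
\label{s-opt}

Let us fix $k$. We call a symmetric positive definite matrix $\widetilde A$ of
order $n$ \emph{compatible} if $\widetilde A\V_k=A\V_k$. Started from the same
$R_0$, the first $k$ iterations of BCG are identical for $A$ and
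$\widetilde A$, and so are $\Theta_k^{(\mu)}$, $t_k$, and $h_k$. The error
matrix of $\widetilde A$ is $R_k^T\widetilde A^{-1}R_k$. The next theorem shows
that the inequalities \eqref{e-main} contain everything that lower bounds on
eigenvalues can say about this matrix.

\begin{theorem}\label{t-all}
Let $\mu_1,\dots,\mu_s$ be admissible nodes, let $p_1,\dots,p_s$ be integers
between $0$ and $n-1$, and let $\E\succ0$ be of order $m$. The following
statements are equivalent.
\begin{enumerate}
\item[(i)] $\E$ is the error matrix of a compatible $\widetilde A$ such that
$\lambda_{p_i+1}(\widetilde A)\ge\mu_i$ for $i=1,\dots,s$.
\item[(ii)] $\nu(\Theta_k^{(\mu_i)}-\E)\le p_i-h_k(\mu_i)$ for $i=1,\dots,s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{t-main} applied to $\widetilde A$ shows that (i) implies (ii).
Assume (ii). Let $\Sigma=\Phi_k\E^{-1}\Phi_k^T$ and $\tau>\max_i\mu_i$, and
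define $\widetilde A$ by replacing $S_k$ with $\mathrm{diag}(\Sigma,\tau I)$ in
\eqref{e-block}. This matrix is positive definite and compatible. By
Lemma~\ref{l-schur} its error matrix is $\E$, and
\[
\nu(\widetilde A-\mu_iI)=t_k(\mu_i)+\nu(\Sigma-\Delta_{k+1}^{(\mu_i)})
=h_k(\mu_i)+\nu(\Theta_k^{(\mu_i)}-\E)\le p_i .
\]
This proves (i).
\end{proof}

\smallskip

With a single node, it follows that Algorithm~\ref{a-gr} can neither report a
bound earlier nor report a smaller one.

\begin{corollary}\label{c-opt}
Let $0<\mu\le\lambda_{p+1}$, and consider the error matrices of all compatible
$\widetilde A$ with $\lambda_{p+1}(\widetilde A)\ge\mu$. If \eqref{e-test}
holds, $\Theta_k^{(\mu)}$ is one of them and is the largest for $\preceq$. If
it does not hold, each diagonal entry is unbounded on this set.
\end{corollary}

\begin{proof}
If $h_k=p$, condition (ii) reads $\E\preceq\Theta_k^{(\mu)}$. We may take
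equality, since $\Theta_k^{(\mu)}\succeq\E_k\succ0$.

Let $h_k<p$, and recall that $t_k\le p$. We show that there is a vector $z$
with no zero entry such that, for every $\tau>0$, the matrix
$\E=\tau zz^T+\epsilon I_m$ satisfies (ii) when $\epsilon>0$ is small enough.

If $t_k<p$, any $z$ with no zero entry will do. Indeed,
$\nu(\Theta_k^{(\mu)}-\epsilon I_m)=t_k-h_k$ by Lemma~\ref{l-pivot}, and a rank
one modification adds at most one negative eigenvalue.

If $t_k=p$, then $\nu(\Theta_k^{(\mu)})=p-h_k\ge1$. The vectors with
$z^T[\Theta_k^{(\mu)}]^{-1}z<0$ form a nonempty open set, so one of them has no
zero entry. For this vector,
\[
\det(\Theta_k^{(\mu)}-\tau zz^T)=
\det(\Theta_k^{(\mu)})\,\big(1-\tau z^T[\Theta_k^{(\mu)}]^{-1}z\big)\ne0,
\qquad\tau\ge0 .
\]
By continuity, $\Theta_k^{(\mu)}-\tau zz^T$ has $p-h_k$ negative eigenvalues
for all $\tau\ge0$. As it is nonsingular, this number is unchanged when a small
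$\epsilon I_m$ is subtracted.
\end{proof}

\smallskip

For $m>1$, an interior node can be useful even before the test succeeds. It
can be combined with a standard node to improve the bound on the trace of
$\E_k$, which is the quantity that BCG minimizes.

\begin{corollary}\label{c-trace}
Let $0<\mu_0\le\lambda_1$, $\mu_0<\mu\le\lambda_{p+1}$, and
$\delta=p-h_k(\mu)$. Let $\sigma_1\ge\dots\ge\sigma_m$ be the eigenvalues of
$\Theta_k^{(\mu_0)}-\Theta_k^{(\mu)}$. Then
\begin{equation}\label{e-trace}
\tr\E_k\le\tr\Theta_k^{(\mu_0)}-\sum_{i=\delta+1}^m\max(\sigma_i,0).
\end{equation}
If $0\prec\Theta_k^{(\mu)}\preceq\Theta_k^{(\mu_0)}$, and in particular if
$t_k(\mu)=0$, equality holds for a compatible matrix that satisfies the same
two eigenvalue bounds.
\end{corollary}

\begin{proof}
Let $G=\Theta_k^{(\mu_0)}-\Theta_k^{(\mu)}$ and $H=\Theta_k^{(\mu_0)}-\E_k$.
By Theorem~\ref{t-main}, $H\succeq0$ and $\nu(H-G)\le\delta$. By Weyl's
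inequalities, the $i$th largest eigenvalue of $H$ is at least
$\sigma_{i+\delta}$ for $i\le m-\delta$. It is also nonnegative, and
\eqref{e-trace} follows.

For the equality, let $G_\delta$ be the part of the spectral decomposition of
$G\succeq0$ that belongs to the $\sigma_i$ with $i\le\delta$. Then
$\E=\Theta_k^{(\mu)}+G_\delta$ is positive definite, satisfies condition (ii)
of Theorem~\ref{t-all} for both nodes, and has the required trace. Finally, if
$t_k(\mu)=0$, then $0\prec\Delta_{k+1}^{(\mu_0)}\prec\Delta_{k+1}^{(\mu)}$ by
\eqref{e-delta}.
\end{proof}

\smallskip

For instance, if $k=0$, $p<m$, and $R_0$ has orthonormal columns, the standard
bound $m/\mu_0$ is replaced by $p/\mu_0+(m-p)/\mu$.

\section{Comparison with a node below the spectrum}
\label{s-comp}

We now measure the gain. Let $s_1,\dots,s_{km}$ be orthonormal eigenvectors of
$T_k$ for the Ritz values $\theta_i=\theta_i^{(k)}$, and let
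$g_i=\Gamma_kE_k^Ts_i$. Then $\|g_i\|$ is the residual norm of the $i$th Ritz
pair.

\begin{theorem}\label{t-comp}
Let $0<\mu_0<\lambda_1$ and $\mu_0<\mu\le\lambda_{p+1}$. Assume that
\eqref{e-test} holds and that
\[
\varepsilon_k\equiv\sum_{i=1}^p\frac{\|g_i\|^2}{\theta_i}
\left(\frac1{\mu-\theta_i}+\frac1{\theta_i-\mu_0}\right)<1 .
\]
Then
\[
\E_k\preceq\Theta_k^{(\mu)}\preceq
\frac{\mu_0}{(1-\varepsilon_k)\,\mu}\,\Theta_k^{(\mu_0)} .
\]
\end{theorem}

\begin{proof}
For $\xi=\mu$ and $\xi=\mu_0$, relation \eqref{e-delta} gives
\[
\xi^{-1}\Delta_{k+1}^{(\xi)}=I_m+
\sum_{i=1}^{km}\frac{g_ig_i^T}{\theta_i(\theta_i-\xi)} .
\]
In particular, $\mu_0^{-1}\Delta_{k+1}^{(\mu_0)}\succeq I_m$. We subtract the
formula for $\mu_0$ from that for $\mu$. Since $t_k(\mu)=p$, the terms with
$i>p$ have $\theta_i>\mu$ and are positive semidefinite. The sum of the other
terms is at least $-\varepsilon_kI_m$. Therefore
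\[
\mu^{-1}\Delta_{k+1}^{(\mu)}\succeq
\mu_0^{-1}\Delta_{k+1}^{(\mu_0)}-\varepsilon_kI_m\succeq
(1-\varepsilon_k)\,\mu_0^{-1}\Delta_{k+1}^{(\mu_0)}\succ0 .
\]
It remains to take inverses and to use Corollary~\ref{c-bound}.
\end{proof}

\smallskip

For fixed nodes, $\varepsilon_k$ tends to zero when the $p$ smallest Ritz pairs
converge. The standard bound then overestimates the squared error of
\emph{every} column by a factor of almost $\mu/\mu_0$ or more, and $\mu$ may be
taken close to $\lambda_{p+1}$. Moving $\mu_0$ closer to $\lambda_1$ only
postpones this. The theorem thus quantifies, for any block size, the loss of
accuracy studied in \cite{mt2023}.

\section{The rate of convergence}
\label{s-rate}

A second node $\omega$, at the other end of the spectrum, gives a lower bound.
It can also be moved inside, past $q$ large eigenvalues. The test is that
$T_k$ has $q$ eigenvalues larger than $\omega$, that is,
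\begin{equation}\label{e-test2}
km-t_k(\omega)=q .
\end{equation}
By \eqref{e-nupivot} and \eqref{e-sturm}, it can be checked with the recurrence
\eqref{e-rec} for $\omega$.

\begin{lemma}\label{l-right}
Let $\omega>\lambda_{n-q}$, and assume that \eqref{e-test2} holds. Then, for
$\ell\ge k$,
\[
0\prec\Theta_\ell^{(\omega)}\prec\Theta_\ell\preceq\E_\ell .
\]
\end{lemma}

\begin{proof}
By interlacing, the number of Ritz values larger than $\omega$ does not
decrease with the iterations and is at most $q$. Hence
$t_\ell(\omega)=\ell m-q$. Since $a(\omega)\ge n-q$, relation \eqref{e-nuS}
shows that all $n-\ell m$ eigenvalues of $S_\ell-D_\ell^{(\omega)}$ are
negative. Its leading block gives
$0\prec\Delta_{\ell+1}\prec\Delta_{\ell+1}^{(\omega)}$, and we conclude with
\eqref{e-gauss}.
\end{proof}

\smallskip

The two nodes thus enclose $\E_\ell$ in a matrix interval of width
\[
\Lambda_\ell=\Theta_\ell^{(\mu)}-\Theta_\ell^{(\omega)} .
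\]
For $m=1$ and nodes that enclose the spectrum, the geometric convergence of
such bounds is known; see \cite{lsj} and, in terms of continued fractions,
\cite{gr1968}. The next theorem gives a contraction at every iteration, for any
block size, at a rate that ignores the eigenvalues outside $[\mu,\omega]$.

\begin{theorem}\label{t-rate}
Let $0<\mu\le\lambda_{p+1}$, $\omega>\lambda_{n-q}$, and $\mu<\omega$. Assume
that \eqref{e-test} and \eqref{e-test2} hold at iteration $k$, and let
\[
\rho=\frac{\sqrt\omega-\sqrt\mu}{\sqrt\omega+\sqrt\mu}.
\]
Then $\Lambda_{\ell+1}\preceq\rho^2\Lambda_\ell$ for $\ell\ge k$, and
\begin{equation}\label{e-rate}
\E_{k+d}\preceq\Theta_{k+d}^{(\mu)}\preceq\rho^{2d-1}\Lambda_k,\qquad d\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
For $G,H\succ0$ and $\alpha,\beta>0$ we have
\begin{equation}\label{e-cs}
\alpha^2G^{-1}+\beta^2H^{-1}\succeq(\alpha+\beta)^2(G+H)^{-1}.
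\end{equation}
Indeed, a congruence makes $G$ and $H$ diagonal, and the scalar case is the
Cauchy-Schwarz inequality.

Let $\Psi_1=\Theta_\ell^{(\mu)}-\Theta_\ell$ and
$\Psi_2=\Theta_\ell-\Theta_\ell^{(\omega)}$, so that
$\Psi_1+\Psi_2=\Lambda_\ell$. By Corollary~\ref{c-bound} and
Lemma~\ref{l-right},
\[
\Psi_1\succeq\E_{\ell+1}\succ0,\qquad\Psi_2\succ0,\qquad
0\prec\Theta_{\ell+1}^{(\omega)}\prec\Theta_{\ell+1}^{(\mu)} .
\]
We write \eqref{e-rec} for both nodes and eliminate the residual term. With
\eqref{e-cs}, this gives
\begin{equation}\label{e-elim}
\omega[\Theta_{\ell+1}^{(\mu)}]^{-1}-\mu[\Theta_{\ell+1}^{(\omega)}]^{-1}
=\omega\Psi_1^{-1}+\mu\Psi_2^{-1}
\succeq(\sqrt\omega+\sqrt\mu)^2\Lambda_\ell^{-1}.
\end{equation}
We bound the left-hand side from above in two ways. First, \eqref{e-cs} with
$G=\Theta_{\ell+1}^{(\omega)}$, $H=\Lambda_{\ell+1}$, $\alpha=\sqrt\mu$, and
$\beta=\sqrt\omega-\sqrt\mu$ shows that it is at most
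$(\sqrt\omega-\sqrt\mu)^2\Lambda_{\ell+1}^{-1}$. Taking inverses, we get
$\Lambda_{\ell+1}\preceq\rho^2\Lambda_\ell$. Second, since
$[\Theta_{\ell+1}^{(\omega)}]^{-1}\succ[\Theta_{\ell+1}^{(\mu)}]^{-1}$, it is
at most $(\omega-\mu)[\Theta_{\ell+1}^{(\mu)}]^{-1}$. Hence
$\Theta_{\ell+1}^{(\mu)}\preceq\rho\Lambda_\ell$. These two inequalities imply
\eqref{e-rate}.
\end{proof}

\smallskip

The matrix $\Lambda_k$ is known at iteration $k$. So, \eqref{e-rate} gives a
guaranteed bound on the number of iterations still needed for a given
accuracy. The constant can also be made absolute, with the left end of the
interval lowered by $\eta_p^{(k)}$.

\begin{theorem}\label{t-super}
Let $0\le p\le km$ be such that $\eta_p^{(k)}<\lambda_{p+1}$. Then, for
$d\ge1$,
\[
\E_{k+d}\preceq4\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2d}\E_k,
\qquad\kappa=\frac{\lambda_n}{\lambda_{p+1}-\eta_p^{(k)}} .
\]
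\end{theorem}

\begin{proof}
For an admissible $\mu$ in $(\eta_p^{(k)},\lambda_{p+1})$ we have
$h_k=t_k=a=p$. By \eqref{e-nuS} and Lemma~\ref{l-pivot},
$S_k\succeq D_k^{(\mu)}\succeq(\mu-\eta_p^{(k)})I$. From \eqref{e-block},
$S_k\preceq\lambda_nI$. Letting $\mu$ tend to $\lambda_{p+1}$, we see that the
condition number of $S_k$ is at most $\kappa$.

Let the basis used in \eqref{e-block} begin with $\V_{k+d+1}$. The block
Lanczos algorithm for $S_k$ started from $F\Phi_k$ then produces the diagonal
blocks $\Delta_{k+1},\Omega_{k+2},\dots$ and the subdiagonal blocks
$\Gamma_{k+1},\Gamma_{k+2},\dots$, so its pivots are
$\Delta_{k+1},\Delta_{k+2},\dots$. By \eqref{e-phi} and \eqref{e-gauss}, BCG
for $S_k$ with the initial residual $F\Phi_k$ has the Gauss matrices
$\Theta_k,\dots,\Theta_{k+d-1}$. Its initial error matrix is $\E_k$ by
Lemma~\ref{l-schur}. Hence its error matrix after $d$ iterations is $\E_{k+d}$.

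For every $v\in\mathbb R^m$, the block Krylov space of this process contains
the Krylov space of $S_k$ and $F\Phi_kv$. Therefore $v^T\E_{k+d}v$ is at most
the squared $S_k$-norm of the error after $d$ conjugate gradient iterations
with that initial residual. The classical Chebyshev bound gives the result.
\end{proof}

\smallskip

Theorems~\ref{t-rate} and~\ref{t-super} are superlinear convergence results.
The matrix $S_k$ is the operator of the deflated method \cite{ni1987} for the
deflation space $\mathcal K_k$. The bounds of A.~van der Sluis and H.A.~van der
Vorst \cite{vv1986}, and the block versions stated in \cite{sst}, compare the
method with a process from which some eigenvectors have been removed. Their
constants are products that involve the unknown ratios
$\theta_i^{(k)}/\lambda_i$. Those of \cite{ss2005} involve angles with an
invariant subspace. Our bounds only compare with a Chebyshev rate, but their
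constant is either computed by the algorithm or equal to $4$, and they hold
for every linear combination of the columns.

\section{An example}
\label{s-ex}

We take $m=1$ and a matrix for which the bounds can be evaluated in closed
form. Let $n\ge32$, $\epsilon=3/(4^{10}+1)\approx2.9\cdot10^{-6}$, and let $A$
be tridiagonal with diagonal $(1+\epsilon,5,\dots,5,4)$ and off-diagonal
entries equal to $2$. Then $A=\epsilon e_1e_1^T+LL^T$, where the
$n\times(n-1)$ matrix $L$ has $1$ on its diagonal and $2$ just below. It
follows that $\lambda_1\approx3\epsilon/4$ and that the other eigenvalues are
in $(1,9)$.

With $R_0=e_1$, the matrices $T_k$ are the leading submatrices of $A$. For
$k<n$,
\[
\det T_k=1+\frac\epsilon3(4^k-1),\qquad
\det(T_k-I)=2^k\left(1-k+\frac{k\epsilon}2\right).
\]
Elimination from the last row gives $\Sigma_k=\Delta_{k+1}-1$ for $k\le n-2$.
We obtain $\E_k/\E_0=1/\det T_k$ and
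\[
\Sigma_k=\frac3{1+4^{10-k}},\qquad
\Delta_{k+1}^{(1)}=\Sigma_k-1-\frac2{k-2/(2-\epsilon)} .
\]
For any node, $\Theta_k^{(\mu)}/\E_k=\Sigma_k/\Delta_{k+1}^{(\mu)}$.
Table~\ref{tab} compares the interior node $\mu=1$, for which $p=1$, with the
standard node $\mu_0=\epsilon/2\approx2\lambda_1/3$. The values for $\mu_0$ are
obtained in the same way from the three-term recurrence for
$\det(T_k-\mu_0I)$.

\begin{table}[ht]
\caption{Squared error and ratios of the two Gauss-Radau values to it, rounded
to two digits}
\label{tab}
\centering\footnotesize
\begin{tabular}{c|ccccccc}
$k$&9&10&11&12&15&20&30\\ \hline
$\E_k/\E_0$&$0.80$&$0.50$&$0.20$&$0.059$&$9.8\cdot10^{-4}$&$9.5\cdot10^{-7}$
&$9.1\cdot10^{-13}$\\
$h_k(1)$&0&1&1&1&1&1&1\\
$\Theta_k^{(1)}/\E_k$&$-0.92$&$5.4$&$2.0$&$1.7$&$1.6$&$1.6$&$1.6$\\
$\Theta_k^{(\mu_0)}/\E_k$&$1.6$&$2.0$&$3.5$&$9.5$&$5.1\cdot10^{2}$
&$3.9\cdot10^{5}$&$1.6\cdot10^{6}$
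\end{tabular}
\end{table}

There is a Ritz value below $\mu=1$ from $k=2$ on, but $\Theta_k^{(1)}$ is
negative for $2\le k\le9$. Counting Ritz values would therefore not be enough.
The test \eqref{e-test} succeeds at $k=10$, when the error leaves its initial
plateau. From then on the ratio for the interior node decreases towards $3/2$,
whereas the standard bound loses six orders of magnitude.

With $\omega=9$ and $q=0$, Theorem~\ref{t-rate} has $\rho^2=1/4$. The
quantities above do not depend on $n$, and $\E_{k+1}/\E_k$ tends to $1/4$. So,
for these nodes, the factor $\rho^2$ in the theorem cannot be reduced.

\section{Conclusion}

The node of the block Gauss-Radau rule does not have to be below the spectrum.
A node $\mu\le\lambda_{p+1}$ gives upper bounds for the errors of all the
systems as soon as the matrices $B_j^{(\mu)}$ have shown $p$ negative
eigenvalues in total. With this spectral information alone, both that moment
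and the value of the bound are the best possible. The accuracy of the bound is
then controlled by $\lambda_n/(\mu-\eta_p^{(k)})$, and its rate of convergence
by the interval between the two nodes.

We have assumed exact arithmetic, block residuals of full rank, and admissible
nodes. The inequality $\mu\le\lambda_{p+1}$ must be known in advance, as
$\mu<\lambda_1$ must be for the standard bound, and the test succeeds only if
$p$ is the exact number of eigenvalues below $\mu$. We have not analyzed or
tested Algorithm~\ref{a-gr} in finite precision arithmetic. There, repeated
approximations of a small eigenvalue may raise the count above $p$, and the
effect of this on the bound remains to be studied.

\end{document}
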